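# Second-Order Rate Bounds for Action Dependent Strictly Causal State Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message is sent over a finite memoryless channel whose states depend on the transmitter's actions and reach the channel encoder strictly causally. The receiver must also estimate the states to within distortion $D$. Choudhuri and Mitra found the capacity–distortion function $C(D)$. We refine their theorem at a fixed probability of failure, assuming that $D$ exceeds the minimum distortion and that the channel input affects the output. The logarithm of the largest message set then lies between $nC(D)-O(\sqrt{n\log n})$ and $nC(D)+O(\sqrt n)$.

Suppose further that the channel has rectangular (for example, full) support, and that the optimizing distribution is unique and describes the state at a positive rate. We then give single-letter upper and lower bounds on the coefficient of $\sqrt n$. They coincide when the distortion of the optimal estimate is determined by what the encoder knows. Under the same assumptions, this covers small Hamming distortion on channels with full support, deterministic channels, and noiseless feedback. An example shows that the exact coefficient need not have the usual normal form.

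## I. Introduction

Picture a survey vehicle that divides a short mission between inspecting a target and reporting to a base station. Its planned actions determine which states it meets, and it can describe a state only after meeting it. Because the mission is short, two effects that vanish in the limit become important. The states may be harder to describe than expected, and the last states must be described in the little time that remains.

Channels with action dependent states are due to Weissman [2]. Joint communication and state estimation was developed in [3]–[5]. Choudhuri and Mitra [1] combined the two settings and found the capacity–distortion function for strictly causal state information. Later work treated feedback and noisy state observations [6], [7]. These theorems determine the number of message nats only up to $o(n)$. Strong converses are known for bistatic sensing [8] and for Wyner–Ziv coding [9], [10].

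The closest second-order results concern source coding. Li and Li [11] gave a Wyner–Ziv bound in which the encoder trades rate against distortion after seeing the source. Zhou [12] then found the exact second-order Wyner–Ziv rate; see also Cao [13]. In those problems the encoder sees the whole source in advance and has a noiseless link. Here the description is produced causally and shares a noisy channel with a message. Only one of the two encoders can produce it, and the inputs that carry it affect the receiver's observation of later states.

We prove two refinements of [1, Theorem 1], both for $D$ above the minimum distortion and channels whose input affects the output. Theorem 1 replaces the $o(n)$ term by explicit orders. Theorem 2, under the support, uniqueness and positive-rate assumptions above, bounds the $\sqrt n$ coefficient. It determines the coefficient when the optimal distortion does not depend on noise hidden from the encoder. When it does depend on that noise, we obtain bounds only, so Theorem 2 does not contain the source coding theorem of [12].

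Several ideas are borrowed. The trade between rate and distortion in our lower bound follows [11]. Reconstruction rules, posterior gaps and martingale converses appear in [12], [13]. Perturbing the input type under two rate constraints is as in [14]. We also use change of measure [9], exponential races [15] and random tree codes [16]. Lemma 4 is a discrete analogue of the Lyons–Zheng forward–backward decomposition [17]. The main new steps are a causal schedule that loses only $o(\sqrt n)$ nats, and a converse that allows the inputs to depend arbitrarily on past states.

Section II states and proves the main results. Section III treats adaptive actions, Section IV gives examples, and Section V concludes.

## II. Problem Setup and Main Result

All alphabets are finite and logarithms are natural. Vector inequalities are componentwise, and $\mathbf 1=(1,1)$. The letter $c$ denotes positive constants that do not depend on $n$ or on the code.

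Write $v=(a,x)\in\mathcal V\subseteq\mathcal A\times\mathcal X$ for an action and a channel input. At time $i$, independently of the past, the channel draws $S_i\sim p(\cdot|V_i)$ and then $Y_i\sim W(\cdot|V_i,S_i)$. The model of [1] is the case $p(s|a)\,p(y|x,s)$. Let $\bar W(y|v)$ and $p(s|v,y)$ be the induced conditional pmfs. A code of length $n$ consists of

- a message $M$, uniform on $[1:N]$;
- an action encoder $a^n(m)$;
- a channel encoder $x_i(m,s^{i-1})$, $i\in[1:n]$; and
- a decoder that maps $y^n$ to $(\hat m,\hat s^n)$.

Given a finite distortion measure $d\ge0$, the code *succeeds* if $\hat M=M$ and $\sum_i d(S_i,\hat S_i)\le nD$. Let $M^*(n,\epsilon,D)$ be the largest $N$ for which some code succeeds with probability at least $1-\epsilon$.

**The first-order formula.** For each $v$, join $s$ to $y$ when $p(s|v)W(y|v,s)>0$. A *cell* consists of $v$ and a connected component of this bipartite graph, ignoring isolated vertices. The cell $Z$ containing $(V,S,Y)$ is a function of $(V,S)$, and also of $(V,Y)$. A *rule* $t$ is a cell together with a map $y\mapsto t(y)\in\hat{\mathcal S}$ on its outputs. In particular, $t$ determines $v$.

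A *design* is a pmf $P(v)p(s|v)P(t|v,s)W(y|v,s)$ under which $T$ has cell $Z$. A letter or rule is *used* if it has positive probability. For a design, put $q(y|a)=(P_Y(y),P_{Y|A}(y|a))$ and
$$r=\log\frac{P(T|V,S)}{P(T|V,Y)},\qquad \imath=\log\frac{\bar W(Y|V)}{q(Y|A)}-r\mathbf 1\in\mathbb R^2 .$$
The components of $\mathsf E\,\imath$ are
$$I_1=I(V;Y)-I(T;S|V,Y),\qquad I_2=I(X;Y|A)-I(T;S|V,Y).$$
Define
$$C=C(D)=\max\{I_1:\ I_2\ge0,\ \mathsf E\,d(S,T(Y))\le D\}.\tag{1}$$
For the model of [1], this is the formula of [1, Theorem 1]. Indeed, that objective equals $I(V;Y)-I(U;S|V,Y)$, and the constraint transforms in the same way. Replacing $U$ by the rule $\hat s(U,V,\cdot)$ on $Z$ preserves the distortion and cannot increase $I(U;S|V,Y)$.

Let $D_{\min}$ be the least distortion of a design with $I_2\ge0$. **Throughout, we assume that $D>D_{\min}$ and that $I(X;Y|A)>0$ for some input pmf.**

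**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $K$ such that, for all large $n$,*
$$nC(D)-K\sqrt{n\log n}\le\log M^*(n,\epsilon,D)\le nC(D)+K\sqrt n .$$

*Remark 1.* Under the standing assumptions, Theorem 1 implies [1, Theorem 1]. Achievability follows because $d$ is bounded. Conversely, by Markov's inequality, a code with expected distortion $D+o(1)$ meets the level $D+\eta$ with probability bounded away from zero. If its message error vanishes, its rate is therefore at most $C(D+\eta)+o(1)$. Now let $\eta\downarrow0$, using the concavity of $C$ that follows from the next paragraph.

**The dual problem.** For a pmf $\pi$ on the states of a cell, let $\mathsf E_\pi$ refer to $\pi(s)W(y|v,s)$, and let $\rho_\pi(s|y)$ be the corresponding posterior. Put
$$r_\pi(s,y)=\log\frac{\rho_\pi(s|y)}{p(s|v,y)},\qquad R(\pi)=\mathsf E_\pi r_\pi\ge0 .$$
The function $R$ is a linear function minus $H(S|Y)$, so it is continuous and convex. With $\pi_t=P_{S|T=t}$, we have $r=r_{\pi_T}(S,Y)$ and $I(T;S|V,Y)=\sum_tP(t)R(\pi_t)$. Hence (1) is a concave program in $P(s,t)$.

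Call a design *idle* if $T$ is a function of $Z$ and $I(X;Y|A)>0$. Mixing a little of an idle design into a design attaining $D_{\min}$ gives a design $P^\circ$ with $I_2>0$ and distortion below $D$. By Slater's condition, the two constraints in (1) have multipliers $\mu\ge0$ and $(1+\mu)\lambda\ge0$. Put $\tilde d=\lambda(d(S,T(Y))-D)$ and
$$\varrho(v)=\min_{P(t|v,s)}\bigl\{I(T;S|Y,V=v)+\mathsf E[\tilde d\,|V=v]\bigr\},$$
$$J(P_V)=\bigl(I(V;Y),\,I(X;Y|A)\bigr)-\mathsf E\varrho(V)\,\mathbf 1 .$$
Both components of $J$ are concave. By Lagrange duality, the test channel of any maximizer $P^*$ attains $\varrho(v)$ at each used $v$, and
$$J_1+\mu J_2\le C,\qquad J(P_V^*)=(C,I_2^*),\qquad J_2(P_V^\circ)>0.\tag{2}$$

**Second-order quantities.** The channel is *rectangular* if every cell is a complete bipartite graph. Channels with full support are rectangular, as are channels in which $Y$ is a function of $(V,S)$. We call $D$ *regular* if

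1. the channel is rectangular;
2. the maximizer $P^*$ of (1) is unique; and
3. $I(T;S|V,Y)>0$ under $P^*$.

Let $D$ be regular. Under $P^*$, put $\jmath=\imath-\tilde d\,\mathbf 1$. Lemma 1(b) below shows that $\mathsf E[\jmath|S,T]$ is a function $g(V,S)$. Put $\bar g(V)=\mathsf E[\jmath|V]$ and $e(S,T)=\mathsf E[\tilde d\,|S,T]$. Let $G_S\in\mathbb R^2$ and $(G_Y,G_d)\in\mathbb R^2\times\mathbb R$ be independent centered Gaussian vectors with the covariances of
$$g(V,S)-\bar g(V)\qquad\text{and}\qquad\bigl(\jmath-g(V,S),\ \tilde d-e(S,T)\bigr),$$
respectively.

For $k\in\mathbb R^{\mathcal V}$ such that $P_V^*+\eta k$ is a pmf for small $\eta>0$, let
$$J'(k)=\lim_{\eta\downarrow0}\frac{J(P_V^*+\eta k)-(C,0)}{\eta}\in(-\infty,\infty]^2 .$$
Let $\mathcal D(\kappa)$ be the set of $\zeta\in\mathbb R^2$ with $\zeta\le J'(k)$ for some such $k$ whose $\mathcal A$-marginal is $\kappa$. Define
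$$\Psi^+(\zeta)=\mathsf P\{\zeta+G_Y\ge0\},\qquad \Psi^-(\zeta)=\sup_{u\in\mathbb R}\mathsf P\{G_d\le u,\ \zeta+G_Y\ge(u-G_d)\mathbf 1\},$$
$$F^\pm(L)=\sup_\kappa\ \mathsf E\sup_{\zeta\in\mathcal D(\kappa)}\Psi^\pm\bigl(\zeta+G_S-(L,0)\bigr),\tag{3}$$
and $L^\pm(\epsilon)=\sup\{L:F^\pm(L)\ge1-\epsilon\}$.

**Theorem 2.** *Let $D$ be regular and $\epsilon\in(0,1)$. Then $L^\pm(\epsilon)$ are finite, and*
$$L^-(\epsilon)-o(1)\le\frac{\log M^*(n,\epsilon,D)-nC(D)}{\sqrt n}\le L^+(\epsilon)+o(1).$$
*If $d(S,T(Y))$ is a function of $(S,T)$ under $P^*$, that is, if $G_d=0$, then*
$$\log M^*(n,\epsilon,D)=nC(D)+L^+(\epsilon)\sqrt n+o(\sqrt n).\tag{4}$$

The last assertion follows from the first, since $G_d=0$ gives $\Psi^-=\Psi^+$.

*Remark 2.* The order of operations in (3) records who knows what. The action encoder chooses its type deviation $\kappa$ in advance. The channel encoder chooses $\zeta$ and $u$ after seeing the state fluctuation $G_S$. Neither sees $(G_Y,G_d)$.

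*Remark 3.* If $I_2^*>0$, then $\mu=0$ and $\mathcal D(\kappa)\subseteq\mathcal D(0)=\{\zeta:\zeta_1\le0\}$. With $Q$ the standard normal tail function, this gives
$$L^+(\epsilon)=-\sqrt{\mathsf E\operatorname{Var}(\jmath_1|V)}\;Q^{-1}(\epsilon).\tag{5}$$
Section IV-C shows that this form can fail when $I_2^*=0$.

We collect some properties before proving the theorems.

**Lemma 1.**

(a) *There is a function $\gamma(v,s)$ with $\sum_sp(s|v)\gamma(v,s)=\varrho(v)$ such that*
$$h_{\pi,t}(s,y)=r_\pi(s,y)+\lambda\bigl(d(s,t(y))-D\bigr)-\gamma(v,s)$$
*satisfies $\mathsf E_\pi h_{\pi,t}\ge0$ for every rule $t$ and every $\pi$ on its cell. Equality holds at each pair $(\pi_t,t)$ used by a maximizer. The moments $\mathsf E_\pi e^{|r_\pi|}$ and $\mathsf E_\pi e^{|h_{\pi,t}|}$ are uniformly bounded.*

(b) *If the channel is rectangular, $R$ is strictly convex. Each $\pi_t$ used by a maximizer has full support on its cell, and*
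$$\sum_yW(y|v,s)\,h_{\pi_t,t}(s,y)=0\quad\text{for every $s$ in the cell}.\tag{6}$$

(c) *If $D$ is regular, then $\lambda>0$ and $P^*$ has distortion $D$. For each used $t$ and each $y$ in its cell, $t(y)$ is the unique Bayes estimate under $\pi_t^*$. For $(P_V,\beta)$ near $(P_V^*,0)$, there is a design $P[P_V,\beta]$ with input pmf $P_V$ and*
$$\mathsf E\tilde d=\beta,\qquad\mathsf E\,\imath=J(P_V)+\beta\mathbf 1+O\bigl(\beta^2+|P_V-P_V^*|^2\bigr).\tag{7}$$
*Its test channel has fixed support. At used $v$, it is within $O(|\beta|+|P_V-P_V^*|)$ of that of $P^*$.*

*Proof.* (a) On each cell, a test channel decomposes the prior $p(\cdot|Z)$ into posteriors. Merging posteriors that have the same rule cannot increase the cost, by convexity. So the minimum cost is the lower convex envelope of
$$\pi\mapsto R(\pi)+\lambda\min_t\mathsf E_\pi[d(S,t(Y))-D],$$
evaluated at the prior. The prior has full support on the cell, so there is a supporting hyperplane at that point. Take $\gamma$ to be this hyperplane. For the moments, note that $r_\pi\le c$ and $\mathsf E_\pi e^{-r_\pi}\le1$.

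(b) Equality in the concavity of $H(S|Y)$ forces equal posteriors. These force equal priors, because $W>0$ on the cell. Next,
$$R(\pi)=\sum_s\pi(s)\log\frac{\pi(s)}{p(s|v)}-\sum_y(\pi W)(y)\log\frac{(\pi W)(y)}{\bar W(y|v)} .$$
The second sum is smooth, while the first has inward slope $-\infty$ at the boundary. Hence the minimizer $\pi_t$ of $\pi\mapsto\mathsf E_\pi h_{\pi,t}$ is interior. Stationarity says that the left side of (6) is constant in $s$. Its $\pi_t$-average is zero, which proves (6).

(c) If $\lambda=0$, test channels attaining $\varrho$ have zero rate, contrary to regularity. So $\lambda>0$ and the distortion constraint is tight. If another rule did as well as $t$ under $\pi_t^*$, relabeling $t$ would give a second maximizer.

Some cell contains a state $s$ and used rules $t,t'$ with $e(s,t)\ne e(s,t')$. Otherwise one rule per cell would give the same distortion at zero rate. Extend the test channel of $P^*$ to unused $v$ by minimizers of $\varrho(v)$. Now move mass between $P(t|v,s)$ and $P(t'|v,s)$ until $\mathsf E\tilde d=\beta$. Both entries are positive, so either direction is allowed. The cost defining $\varrho(v)$ is smooth along this line and minimal at the starting point, which gives (7). ∎

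**Lemma 2.** *Let $D$ be regular. There is a constant $c_0$ such that adding $\eta\mathbf 1$, $\eta>0$, to the argument of $\Psi^\pm$ in (3) gives at most $F^\pm(L-c_0\eta)$. Moreover, $L^\pm(\epsilon)$ are finite, and $F^-(L)>1-\epsilon$ for $L<L^-(\epsilon)$.*

*Proof.* By concavity of $J$, the set $\{(\kappa,\zeta):\zeta\in\mathcal D(\kappa)\}$ is a convex cone. The direction $P_V^\circ-P_V^*$ and (2) show that it contains a point $(\kappa_0,(-c,1))$. Adding $\eta$ times this point proves the first claim with $c_0=1+c$. It also shows that $F^-(L)\to1$ as $L\to-\infty$. By (2), $\zeta_1+\mu\zeta_2\le0$ on the cone, so $F^+(L)\to0$ as $L\to\infty$. Since $F^-\le F^+$, both $L^\pm$ are finite.

Partial maximization preserves log-concavity. So does integrating out a Gaussian vector, by Prékopa's theorem that marginals of log-concave functions are log-concave [18]. Hence $F^\pm$ are log-concave. A nonincreasing log-concave function with limit $1$ at $-\infty$ is strictly decreasing wherever its value lies in $(0,1)$. This gives the last claim. ∎

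### A. Proof of Achievability

We use a tree code, so that a shortage of rate in one block can be made up in later blocks.

Cut time at $0=\tau_0<\dots<\tau_B=n$, and let $n_1=\tau_b$ for some $1\le b<B$. Generate letters $(V_i,S_i,T_i,Y_i)$ as follows. For $i\le n_1$, draw them independently from designs $P_i$. Let $\theta$ be the joint type of $(S^{n_1},T^{n_1})$. Given the past, draw the remaining letters independently from designs $P_i=P_i^\theta$. Conditional pmfs on null events are fixed arbitrarily. Assume that

1. the action marginal of $P_i^\theta$ depends only on the type of $A^{n_1}$;
2. the last block uses an idle design; and
3. every nonzero $P_i(t|v,s)$ is at least $e^{-n}$.

Compute $r_i$, $q_i$ and $\imath_i$ from the design in force at time $i$.

**Lemma 3.** *Let $\Gamma=cB\log n$, with $c$ large enough. Some code with $N$ messages succeeds with probability at least $\mathsf P\{(8),(9)\}-o(1)$, where the conditions are*
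$$\sum_i\imath_{1,i}\ge\log N+\Gamma,\qquad\sum_id(S_i,T_i(Y_i))\le nD,\tag{8}$$
$$\sum_{i>\tau_b}\imath_{2,i}-\sum_{\tau_{b-1}<i\le\tau_b}r_i\ge\Gamma\quad\text{for all }1\le b<B.\tag{9}$$

*Proof.*

**Codebook generation.** Draw each $a^n(m)$ independently from the law of $A^n$. A *path* is a tuple $(m,w_1,\dots,w_B)$, where $w_b$ is a sequence of rules for block $b$. In the block ending at $n_1$, the symbol $w_b$ also carries a value of $\theta$, which selects that path's later designs. For each prefix $(m,w^{b-1})$, independently draw an input block from $\prod_iP_i(x_i|a_i(m))$. For each $(m,w^b)$, draw an independent unit exponential variable $E(m,w^b)$.

**Encoding.** In block $b$, send the input block of the current prefix. After the block, let $P(w_b)=\prod_iP_i(t_i|v_i,s_i)$. Set it to zero if $w_b$ carries a value of $\theta$ other than the resulting joint type. Choose the $w_b$ that minimizes $E(m,w^b)/P(w_b)$.

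The winner has law $P(w_b)$, and the minimum $\xi_b$ is a unit exponential variable independent of the winner. Given both, the losing variables are independent unit exponentials with nonnegative shifts. Together with assumption 1, this shows that the letters on the true path have exactly the law specified above.

**Decoding.** Let $f(x)=1/\max(x,e^{-n^2})$. Find the path that maximizes
$$\Lambda=\prod_iP_i(t_i,y_i|v_i)\prod_bf(E(m,w^b)).$$
Output its message and the estimates $t_i(y_i)$.

**Analysis.** With probability $1-o(1)$, every $\xi_b$ is at most $n$. By assumption 3, block $b$ then contributes at least
$$n^{-1}\prod_{\tau_{b-1}<i\le\tau_b}\bar W(Y_i|V_i)e^{-r_i}\tag{10}$$
to the metric of the true path.

Condition on the true path, its letters and all the $\xi_b$. Every other exponential variable has $\mathsf Ef(E)\le n^2+2$. Summing $P_i(t,y|v)$ over $t$ gives $\bar W(y|v)$, and averaging over a fresh input then gives $q_{2,i}(y|a)$. Consider the paths that first leave the true path at $w_b$. After removing the common factor from earlier blocks, their expected total metric is at most
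$$n^{cB}\prod_{\tau_{b-1}<i\le\tau_b}\bar W(Y_i|V_i)\ \sum_{\theta'}\prod_{i>\tau_b}q_{2,i}^{\theta'}(Y_i|A_i).\tag{11}$$
For $b=B$ their metric is zero, by assumption 2. The paths with a wrong message have expected total metric at most
$$Nn^{cB}\sum_{\alpha,\theta'}\prod_i\sum_aP_i^\alpha(a)\,q_{2,i}^{\theta'}(Y_i|a),\tag{12}$$
where $\alpha$ ranges over the types of $a^{n_1}$.

Each outer sum has polynomially many product pmfs. For $i\le n_1$, their factors are $q_{2,i}$ in (11) and $q_{1,i}$ in (12). The outputs after $n_1$ have law $\prod q_{2,i}$ given $(\theta,A^n)$, and law $\prod q_{1,i}$ given $\theta$. By Markov's inequality, with probability $1-o(1)$ each outer sum is therefore at most $n^c$ times the corresponding true product.

Now compare (11) and (12) with (10). On (8) and (9), the conditional probability that a wrong path ties or wins is at most $Bn^{cB}e^{-\Gamma}$. This is $o(1)$ when the constant in $\Gamma$ is large. Some fixed codebook does at least as well as the average. ∎

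The moments $\mathsf Ee^{|\imath_k|/2}$ are bounded uniformly over designs. This follows from Lemma 1(a), since $\log(\bar W/q_k)$ is bounded below and $\mathsf E[\bar W/q_k]\le|\mathcal Y|$. By Bernstein's inequality, with probability $1-o(1)$, every sum of $\imath_i$ or of distortions over an interval of length $j$ is within
$$c\bigl(\sqrt{j\log n}+\log n\bigr)\tag{13}$$
of the sum of the means under the designs in force.

**The lower bound in Theorem 1.** Let the last block be idle, with length $\lceil K_1\sqrt{n\log n}\rceil$. Cut the rest into $O(\sqrt{n/\log n})$ blocks of length at most $\sqrt{n\log n}$. In these blocks use the design $(1-\eta)P^*+\eta P^\circ$, where $\eta=K_2\sqrt{(\log n)/n}$. It has $I_2\ge0$, $I_1\ge C-O(\eta)$, and distortion at most $D-c\eta$.

We have $\Gamma=O(\sqrt{n\log n})$ and $r_i\le c$. So (13) gives (9) once $K_1$ is large. Choosing $K_2$ large then gives (8) with $\log N=nC-O(\sqrt{n\log n})$. ∎

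**The lower bound in Theorem 2.** Fix $L<L^-(\epsilon)$.

*Step 1: a finite set of choices.* Apply Lemma 2 at a slightly larger $L$, and convert the difference into a margin in both coordinates. The margin lets us take $(\zeta,u)$ rational and make the inequalities strict. By monotone convergence, finitely many pairs suffice.

We thus obtain $\kappa$ and finitely many triples $(k_l,\zeta_l,u_l)$, where $k_l$ has marginal $\kappa$ and $\zeta_l\le J'(k_l)$. We also obtain a measurable selector $l=l(G_S)$ such that
$$\mathsf P\{G_d<u_l,\ \zeta_l+G_S+G_Y-(L,0)>(u_l-G_d)\mathbf 1\}>1-\epsilon.\tag{14}$$
By approximation in measure, we may take $l(\cdot)$ constant on the squares of a grid whose lines have probability zero under $G_S$.

*Step 2: the schedule.* The last block is idle and has length $n^{0.45}+O(1)$, chosen so that the remaining length $n'$ is even. Put
$$\delta=n^{-1/3},\qquad\ell=\lceil n^{0.9}\rceil,\qquad n_1=n'-\ell .$$
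Use $P[P_V^*,-\delta]$ for $i\le n'/2$ and $P[P_V^*,\delta]$ for $n'/2<i\le n_1$. Early states are thus described slightly too finely, and the resulting backlog is cleared later.

Let $\nu$ be $n^{-1/2}$ times the centered count vector of $(S_i,T_i)_{i\le n_1}$, with marginals $\nu_V$ and $\nu_A$. Put $G_{S,n}=\langle\nu,g-\bar g\rangle$ and $l=l(G_{S,n})$. For $n_1<i\le n'$, use $P[P_V,\beta]$ with
$$P_V=P_V^*+\frac{\sqrt n}{\ell}(k_l-\nu_V),\qquad\beta=\delta-\frac{\sqrt n}{\ell}\bigl(u_l+\langle\nu,e\rangle\bigr).$$
For large $n$ this is well defined when $\|\nu\|_1\le\log n$, an event of probability $1-o(1)$. Its action marginal involves only $\kappa$ and $\nu_A$. Outside this event, use that same action marginal if $\|\nu_A\|_1\le\log n$, and $P_A^*$ otherwise, with any fixed conditional pmfs. Assumptions 1–3 then hold.

*Step 3: the total sums.* Let $G_{Y,n}$ and $G_{d,n}$ be $n^{-1/2}$ times the sums of $\jmath-g$ and $\tilde d-e$ over $i\le n_1$. These terms have mean zero given $(S_i,T_i)$. By the Lindeberg theorem, $(G_{S,n},G_{Y,n},G_{d,n})$ converges in law to $(G_S,G_Y,G_d)$.

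The terms $\pm\delta$ cancel, so the choice of $\beta$ gives
$$\sum_{i\le n'}\tilde d_i=\sqrt n\,(G_{d,n}-u_l)+o_P(\sqrt n).\tag{15}$$
For $i\le n_1$, the densities differ from those of $P^*$ by $O(\delta)$. By (7) and $n\delta^2=o(\sqrt n)$,
$$\sum_{i\le n_1}(\imath_i-\tilde d_i\mathbf 1)=n_1J(P_V^*)+\sqrt n\bigl(\langle\nu_V,\bar g\rangle+G_{S,n}+G_{Y,n}\bigr)+o_P(\sqrt n).$$
By (7) and (13), the next $\ell$ terms sum to $\ell J(P_V)+o_P(\sqrt n)$.

On the face of the simplex containing $P_V^*$ in its interior, $J$ is smooth, with derivative $\bar g$ at $P_V^*$. With $\eta=\sqrt n/\ell$, concavity gives
$$J(P_V)\ge\tfrac12J(P_V^*+2\eta k_l)+\tfrac12J(P_V^*-2\eta\nu_V)\ge(C,0)+\eta\bigl(\zeta_l-\langle\nu_V,\bar g\rangle-o(1)\bigr).\tag{16}$$
Adding these estimates,
$$\sum_{i\le n'}\imath_i\ge(nC,0)+\sqrt n\bigl(\zeta_l+G_{S,n}+G_{Y,n}-(u_l-G_{d,n})\mathbf 1\bigr)-o_P(\sqrt n).\tag{17}$$

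*Step 4: the causal constraints.* Let $\omega(\tau)=\min(\tau,n'-\tau)$. Working backward from $n'$, give the block ending at $\tau$ the length $\lfloor c_1\delta\,\omega(\tau)+n^{1/3}\rfloor$, truncated at time $0$. Add $n_1$ as an endpoint. Then $B=O(n^{1/3}\log n)$ and $\Gamma=O(n^{1/3}\log^2n)$.

Take $N=\lceil e^{nC+L\sqrt n}\rceil$. The idle block changes the total sums by $o(\sqrt n)$. By (14), (15) and (17), the event that (8) holds and $\sum_{i\le n'}\imath_{2,i}\ge0$ has probability with lower limit above $1-\epsilon$. We claim that on this event, apart from probability $o(1)$,
$$\sum_{\tau<i\le n'}\imath_{2,i}\ge\frac{\delta\,\omega(\tau)}4-n^{0.4}\quad\text{for all }\tau\le n'.\tag{18}$$

By (7) and (16), each term after $n'/2$ has mean at least $\delta/2$. So (13) proves (18) for $\tau\ge n'/2$. If $I_2^*>0$, the same argument covers every $\tau$. If $I_2^*=0$, each term in the first half has mean at most $-\delta/2$. Then $\sum_{i\le\tau}\imath_{2,i}\le-\delta\tau/4+n^{0.4}$ for $\tau\le n'/2$. Subtracting this from the nonnegative total proves (18).

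The idle block adds at least $cn^{0.45}$ to each suffix sum. Since $r_i\le c$, condition (9) follows when $c_1$ is small. Lemma 3 completes the proof. ∎

### B. Proof of the Converse

We repeatedly use the following consequence of stopping and Chebyshev's inequality. A martingale $X$ starting at zero, with predictable variation $\langle X\rangle$, satisfies
$$\mathsf P\{|X_n|>a,\ \langle X\rangle_n\le b\}\le b/a^2.\tag{19}$$

**A common reduction.** For any fixed pmfs $Q_1(y^n)$ and $Q_2(y^n|a^n)$,
$$\mathsf P\{\hat M=M,\ P(Y^n|M)<Ne^{-u}Q_1(Y^n)\}\le e^{-u},$$
$$\mathsf P\{P(Y^n|M)<e^{-u}Q_2(Y^n|A^n)\}\le e^{-u}.$$
Let $\hat P$ be the type of $V^n$, and let $\hat q$ be the pair of output pmfs that it induces. By a union bound over types, the success probability is at most $\mathsf P(\mathcal E)+1/n$. Here $\mathcal E$ is the event
$$\log\frac{P(Y^n|M)}{\prod_i\hat q(Y_i|A_i)}\ge(\log N,0)-c(\log n)\mathbf 1,\qquad\sum_id(S_i,\hat S_i)\le nD.\tag{20}$$
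From now on, condition on a message that maximizes $\mathsf P(\mathcal E|M=m)$. Then $A^n$ is fixed and $V_i$ is a function of $S^{i-1}$.

Put
$$R_n=\log\frac{P(S^n|Y^n)}{\prod_ip(S_i|V_i,Y_i)},\qquad\Delta(v,y)=\#\{i:(V_i,Y_i)=(v,y)\}-n\hat P(v)\bar W(y|v).$$
By Bayes' rule, the first expression in (20) equals
$$n\bigl(I_{\hat P}(V;Y),I_{\hat P}(X;Y|A)\bigr)+\sum_{v,y}\Delta(v,y)\log\frac{\bar W(y|v)}{\hat q(y|a)}-R_n\mathbf 1.\tag{21}$$
Consequently, on $\mathcal E$,
$$(\log N,0)\le nJ(\hat P)+\Xi-\Omega\mathbf 1+c(\log n)\mathbf 1,\tag{22}$$
where
$$\Xi=\sum_{v,y}\Delta(v,y)\log\frac{\bar W(y|v)}{\hat q(y|a)}-\sum_i\bigl(\gamma(V_i,S_i)-\varrho(V_i)\bigr)\mathbf 1,$$
$$\Omega=R_n+\sum_i\bigl[\lambda(d(S_i,\hat S_i)-D)-\gamma(V_i,S_i)\bigr].$$

Each $\Delta(v,y)$ is a martingale sum with predictable variation at most $n\hat P(v)$. Apply (19) with $a=K\sqrt n\,2^{-j/2}$ and $b=n4^{-j}$, and sum over $j\ge0$. This gives
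$$\Delta(v,y)=O_P(\sqrt n)\,\hat P(v)^{1/4}.\tag{23}$$
Both components of $\hat q(y|a)$ lie between $\hat P(v)\bar W(y|v)$ and $1$, so the first sum in $\Xi$ is $O_P(\sqrt n)$. The second is a martingale sum with bounded increments. Thus $\Xi=O_P(\sqrt n)$, uniformly over codes.

**The upper bound in Theorem 1.** For large $K$ and $n$, the event $\mathcal F=\mathcal E\cap\{|\Xi|\le K\sqrt n\}$ has probability at least $(1-\epsilon)/2$. Let $\tilde P=P(\cdot|\mathcal F)$, so that $\mathrm{KL}(\tilde P\|P)\le c$. By (2) and (22), it suffices to show that $\tilde{\mathsf E}\,\Omega\ge-c\sqrt n$.

Define $U_i=(S^{i-1},Z_i,Y_{i+1}^n)$. Under $\tilde P$, let
$$\alpha_i=\tilde{\mathsf E}\,\mathrm{KL}\bigl(\tilde P_{Y_i|S^i,Y_{i+1}^n}\,\|\,W(\cdot|V_i,S_i)\bigr),\qquad\beta_i=I(S_i;Y^{i-1}|S^{i-1},Y_i^n).$$
Expanding by the chain rule and exchanging sums gives $\sum_i\beta_i=\sum_iI(S_{i+1}^n;Y_i|S^i,Y_{i+1}^n)$. Hence
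$$\sum_i(\alpha_i+\beta_i)=\tilde{\mathsf E}\,\mathrm{KL}(\tilde P_{Y^n|S^n}\|P_{Y^n|S^n})\le c.$$

Let $\tilde\pi_i=\tilde P(S_i=\cdot|U_i)$. Then
$$-\tilde{\mathsf E}\log P(S^n|Y^n)\le H_{\tilde P}(S^n|Y^n)+c\le-\sum_i\tilde{\mathsf E}\log\rho_{\tilde\pi_i}(S_i|Y_i)+c.$$
By Pinsker's inequality, dropping $Y^{i-1}$ from the observation $(S^{i-1},Y^n)$ raises the Bayes risk for $S_i$ by at most $c\sqrt{\beta_i}$. Therefore, for some $U_i$-measurable rules $t_i$,
$$\tilde{\mathsf E}\,\Omega\ge\sum_i\tilde{\mathsf E}\,h_{\tilde\pi_i,t_i}(S_i,Y_i)-c\sum_i\sqrt{\beta_i}-c.$$
Lemma 1(a) gives $\log\mathsf E_\pi e^{-\eta h_{\pi,t}}\le c\eta^2$ for $0<\eta\le1/2$. By the variational formula for relative entropy, the $i$th expectation is at least $-\alpha_i/\eta-c\eta$. Take $\eta=n^{-1/2}$ and use $\sum_i\sqrt{\beta_i}\le c\sqrt n$. ∎

**The upper bound in Theorem 2.** Let $D$ be regular and $\log N\ge nC+L\sqrt n$. We return to the law $P$, still conditioned on the message. Put $\pi_i=P(S_i=\cdot|U_i)$.

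The variable $U_i$ is a function of $(S^n,Y_{i+1}^n)$, and also of $(S^{i-1},Y^n)$. Given $S^n$, the outputs are independent. Given $S^{i-1}$, the sequence $Y^{i-1}$ is independent of $(S_i^n,Y_i^n)$. Hence
$$Y_i\mid(S^n,Y_{i+1}^n)\sim W(\cdot|V_i,S_i),\qquad S_i\mid(S^{i-1},Y^n)\sim\rho_{\pi_i}(\cdot|Y_i).\tag{24}$$
We use two filtrations. The *backward* filtration starts from $S^n$ and reveals $Y_n,\dots,Y_1$. The *forward* filtration starts from $Y^n$ and reveals $S_1,\dots,S_n$.

**Lemma 4.** *Let $f_i$ be a function of $(U_i,S_i,Y_i)$, and let $\sigma_i^2=\mathsf E[f_i^2|U_i]$. Then*
$$\mathsf P\Bigl\{\Bigl|\sum_i(f_i-\mathsf E[f_i|U_i])\Bigr|>a,\ \sum_i\sigma_i^2\le b\Bigr\}\le cb/a^2 .$$

*Proof.* Fix $U_i$, and let $w_0$ be the least positive entry of $W$. On the outputs of the cell, the kernel
$$\mathcal K(y,y')=\sum_s\rho_{\pi_i}(s|y)W(y'|V_i,s)$$
has entries at least $w_0$ and stationary law $\pi_iW\ge w_0$. The function $\psi(y)=\mathsf E[f_i|U_i,Y_i=y]-\mathsf E[f_i|U_i]$ is centered under this law and satisfies $\|\psi\|_\infty\le c\sigma_i$. The kernel contracts oscillation by a factor $1-w_0$. So $\phi=\sum_{j\ge0}\mathcal K^j\psi$ satisfies $\phi-\mathcal K\phi=\psi$ and $\|\phi\|_\infty\le c\sigma_i$.

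Put $f_i^-=\phi(Y_i)-\sum_yW(y|V_i,S_i)\phi(y)$. By (24), this is a backward martingale difference, and $\mathsf E[f_i^-|S^{i-1},Y^n]=\psi(Y_i)$. Hence $f_i^+=f_i-\mathsf E[f_i|U_i]-f_i^-$ is a forward martingale difference. Both have conditional variance at most $c\sigma_i^2$; for $f_i^+$ this uses $\pi_iW\ge w_0$. Apply (19) to each. ∎

Let $t_i$ be a Bayes rule for $\pi_i$, with fixed tie-breaking. Put
$$\chi_i=d(S_i,\hat S_i)-d(S_i,t_i(Y_i)),\qquad\bar\chi_i=\mathsf E[\chi_i|S^{i-1},Y^n]\ge0 .$$
By (24),
$$R_n=\sum_ir_{\pi_i}(S_i,Y_i),\qquad\Omega=\sum_ih_{\pi_i,t_i}(S_i,Y_i)+\lambda\sum_i\chi_i.\tag{25}$$
Below, a statement of convergence in probability "on $\mathcal E$" means that the error is multiplied by the indicator of $\mathcal E$.

*Step 1: the posteriors approach the optimal ones.* Let $\hat\sigma(s,t)=n^{-1}\sum_{i:t_i=t}\pi_i(s)$. By Lemma 4, (19) and (23), the following hold within $n^{-1/4}$ outside an event of vanishing probability:

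- The type of $(S_i,t_i)$ equals $\hat\sigma$, and its $(V,S)$-marginal equals $\hat P(v)p(s|v)$.
- The normalized rate $R_n/n$ equals $n^{-1}\sum_iR(\pi_i)$.
- The average distortion equals that of $\hat\sigma$ plus $n^{-1}\sum_i\bar\chi_i$.
- The middle term of (21), divided by $n$, equals zero.

Take any sequence of such outcomes in $\mathcal E$. Pass to a subsequence along which the empirical law of $(\pi_i,t_i)$ converges weakly and $n^{-1}\sum_i\bar\chi_i\to\eta_2\ge0$. Then $\hat\sigma$ converges to a design. By Jensen's inequality, $R_n/n$ converges to $I(T;S|V,Y)+\eta_1$ for some $\eta_1\ge0$. By (20) and (21), the limiting design satisfies
$$I_1-\eta_1\ge C,\qquad I_2-\eta_1\ge0,\qquad\mathsf E\,d(S,T(Y))+\eta_2\le D .$$
It is therefore $P^*$, and $\eta_1=\eta_2=0$. Since $R$ is strictly convex, the limiting law of $(\pi_i,t_i)$ is that of $(\pi_T^*,T)$.

Thus, in probability on $\mathcal E$, the type of $(S_i,t_i)$ tends to $P^*$ and $\sum_i\bar\chi_i=o(n)$. Also, for all but $o(n)$ indices, $t_i$ is used and $\pi_i$ is within $o(1)$ of $\pi_{t_i}^*$.

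*Step 2: linearization.* Let $h_i^*=h_{\pi_{t_i}^*,t_i}(S_i,Y_i)$ if $t_i$ is used, and $h_i^*=0$ otherwise. By (6), $h_i^*$ is a backward martingale difference. Apply Lemma 4 to $f_i=h_{\pi_i,t_i}(S_i,Y_i)-h_i^*$. Here $\mathsf E[f_i|U_i]\ge0$. The moments $\sigma_i^2$ are bounded, and they tend to zero as $\pi_i\to\pi^*_{t_i}$. So $\sum_i\sigma_i^2=o_P(n)$ on $\mathcal E$, and $\sum_if_i\ge-o_P(\sqrt n)$ there.

By Lemma 1(c), if $\pi_i$ is near $\pi_{t_i}^*$ and $\hat S_i\ne t_i(Y_i)$, then $\bar\chi_i\ge c$. So on $\mathcal E$ only $o_P(n)$ indices have $\hat S_i\ne t_i(Y_i)$. By (19), the forward martingale $\sum_i(\chi_i-\bar\chi_i)$ is $o_P(\sqrt n)$ there. Now (25) gives
$$\Omega\ge\sum_ih_i^*-o_P(\sqrt n)\quad\text{on }\mathcal E .$$

Let $q^*$ be the output pair of $P^*$. Using (19), (23) and $\hat P\to P_V^*$, we also have on $\mathcal E$
$$\Xi=\sum_{i:\,V_i\text{ used}}\Bigl[\log\frac{\bar W(Y_i|V_i)}{q^*(Y_i|A_i)}-\gamma(V_i,S_i)\mathbf 1-\bar g(V_i)\Bigr]+o_P(\sqrt n).$$
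Define
$$G_{S,n}=\frac1{\sqrt n}\sum_{i:\,V_i\text{ used}}\bigl(g(V_i,S_i)-\bar g(V_i)\bigr),$$
$$G_{Y,n}=\frac1{\sqrt n}\sum_{i:\,t_i\text{ used}}\bigl(\jmath(S_i,t_i,Y_i)-g(V_i,S_i)\bigr).$$
For a used rule, $\jmath=\log(\bar W/q^*)-(\gamma+h^*)\mathbf 1$. The indices with $V_i$ used and $t_i$ unused leave over terms $\log(\bar W/q^*)-\gamma\mathbf 1-g$. These form a backward martingale with variation $o_P(n)$ on $\mathcal E$. So (22) becomes
$$(L,0)\le\zeta_n+G_{S,n}+G_{Y,n}+o_P(1)\quad\text{on }\mathcal E,\tag{26}$$
where $\zeta_n=\sqrt n\,(J(\hat P)-(C,0))$ is a function of $S^n$. By concavity, $\zeta_n\in\mathcal D(\kappa_n)$, where $\kappa_n=\sqrt n\,(\hat P_A-P_A^*)$ is deterministic.

*Step 3: the Gaussian limit.* The sum $G_{S,n}$ is a martingale sum for $\sigma(S^i)$. Given $S^n$, the sum $G_{Y,n}$ is a backward martingale sum. Both have increments $O(n^{-1/2})$. By Step 1, their predictable covariances converge on $\mathcal E$ to the covariances of $G_S$ and $G_Y$.

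Choose $\eta_n\downarrow0$ so slowly that, on $\mathcal E$, both covariance errors are below $\eta_n$ in operator norm apart from probability $o(1)$. Stop each martingale just before its predictable covariance ceases to be dominated by its target plus $\eta_nI$. Then add a conditionally Gaussian term with the missing covariance, using fresh randomness for each martingale. The resulting vectors $G'_{S,n}$ and $G'_{Y,n}$ differ from the originals by $o_P(1)$ on $\mathcal E$.

The martingale central limit theorem [19, Corollary 3.1] gives a Gaussian limit when the conditional Lindeberg condition holds and the predictable variance converges in probability to a constant. Split each added Gaussian into $n$ equal-variance pieces, and apply the theorem to linear projections. Then $G'_{S,n}$ converges in law to $G_S$. The conditional law of $G'_{Y,n}$ given $S^n=s^n$ converges to that of $G_Y$ along every sequence of conditionings, and hence uniformly in $s^n$.

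Fix $\eta>0$. Both Lévy–Prokhorov distances are eventually below $\eta$. Since $\Psi^+$ is nondecreasing, (26) yields
$$\begin{aligned}\mathsf P(\mathcal E)&\le\mathsf E\sup_{\zeta\in\mathcal D(\kappa_n)}\Psi^+\bigl(\zeta+G'_{S,n}-(L,0)+2\eta\mathbf 1\bigr)+\eta+o(1)\\&\le\mathsf E\sup_{\zeta\in\mathcal D(\kappa_n)}\Psi^+\bigl(\zeta+G_S-(L,0)+3\eta\mathbf 1\bigr)+2\eta+o(1)\\&\le F^+(L-3c_0\eta)+2\eta+o(1),\end{aligned}$$
where the last line is Lemma 2. If $L>L^+(\epsilon)$ and $\eta$ is small, this is eventually bounded below $1-\epsilon$ by a fixed margin. This completes the proof of Theorem 2. ∎

## III. Adaptive Action

Now allow the action to depend on past states, so that $a_i=a_i(m,s^{i-1})$. This is the model of Section II with a constant action and channel input $(A,X)$. Then $I_1=I_2$, and the constraint $I_2\ge0$ is slack because $C(D)>0$.

**Corollary 1.** *Suppose the adaptive model satisfies the standing assumptions. Then Theorem 1 holds with*
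$$C^{AA}(D)=\max\{I(V;Y)-I(T;S|V,Y):\ \mathsf E\,d(S,T(Y))\le D\}.$$
*If $D$ is regular for this model and $G_d=0$, the coefficient of $\sqrt n$ is given by (5).*

*Remark 4.* In the notation of [1], this objective is $I(U,A,X;Y)-I(U,X;S|A)$. The adaptive formula in [1, Theorem 2] is stated without proof and subtracts $I(U,X,A;S)$ instead. This appears to be a misprint, since it gives zero for the noiseless channel $Y=S=A$.

*Remark 5.* Suppose $D$ is regular for the nonadaptive model, with $I_2^*>0$ and $G_d=0$. By concavity, $P^*$ is also the unique adaptive maximizer. Adaptive actions then gain only $o(\sqrt n)$ nats.

## IV. Illustrative Examples

### A. Outputs Known to the Channel Encoder

If $Y$ is a function of $(V,S)$, each cell has a single output, so $G_Y=0$ and $G_d=0$. Thus (4) holds at every regular $D$, for any distortion measure. This includes noiseless feedback to the channel encoder: take $(S,Y)$ as the state and measure distortion on its first component.

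### B. Small Hamming Distortion

**Proposition 1.** *Let $d$ be Hamming distortion, $|\mathcal S|\ge2$, and $p(s|v)W(y|v,s)>0$ everywhere. There is a $D_0>0$, depending only on the channel, such that (4) holds for each $D\in(D_{\min},D_0)$ at which the optimal input pmf is unique. The input pmf is unique whenever the vectors $\bar W(\cdot|v)$ are linearly independent.*

The interval is nonempty if, for example, $I(X;Y|A)\ge H(S|V,Y)$ for some input pmf, since then $D_{\min}=0$.

*Proof.* Put $\tilde\gamma=\gamma+\lambda D$. Lemma 1(a), applied to the point mass at $s$ and the constant rule $s$, gives $\tilde\gamma(v,s)\le c$. Equality at a used rule then gives $\lambda\,\mathsf E_{\pi_t}d(S,t(Y))\le c$. A nonconstant rule errs with probability at least $w_0=\min W$ under every state. So there is a $\lambda_0$ such that, if $\lambda>\lambda_0$, every used rule is a constant $\hat s$ with $\pi_t(\hat s)>1/2$.

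Suppose instead that $\lambda\le\lambda_0$. Since $\sum_sp(s|v)\tilde\gamma(v,s)\ge0$, the function $\tilde\gamma$ is also bounded below. Then (6) bounds every $\pi_t(s)$ away from zero. The distortion is therefore at least some $D_0>0$ that depends only on the channel. Decrease $D_0$ so that it is also below the distortion of every design with zero description rate. For $D<D_0$, the used rules are then constant and the description rate is positive.

Each used $\pi_t$ is the unique minimizer of $\mathsf E_\pi h_{\pi,t}$, so it does not depend on the maximizer. For fixed $v$, these posteriors are linearly independent by diagonal dominance. The equation $\sum_tP(t|v)\pi_t=p(\cdot|v)$ therefore determines the weights. Hence a unique input pmf gives a unique maximizer, so $D$ is regular and $G_d=0$. Finally, linear independence of the $\bar W(\cdot|v)$ makes $I(V;Y)$ strictly concave in $P_V$. ∎

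### C. Sensing or Transmitting

Let $\mathcal V=\{(0,0),(0,1),(1,0)\}$ and $Y=(Y',Y'')$, with Hamming distortion. The receiver sees the action through noise: $Y'=A\oplus\mathrm{Bern}(p_1)$. Under action $0$ the vehicle transmits, so $S=0$ and $Y''=X\oplus\mathrm{Bern}(p_2)$. Under action $1$ it senses, so $S\sim\mathrm{Bern}(\alpha)$ and $Y''$ is a fair bit. All the randomness is independent, and $p_1,p_2,\alpha\in(0,1/2)$.

Let $h_b$ be binary entropy and $*$ binary convolution. Fix $D_1\in(0,\alpha)$, and put
$$C_2=\log2-h_b(p_2),\qquad\varphi=\frac{C_2}{C_2+h_b(\alpha)-h_b(D_1)},\qquad D=\varphi D_1,$$
$$b_1=(1-2p_1)\log\frac{1-\varphi*p_1}{\varphi*p_1},\qquad b_2=C_2+h_b(\alpha)+\log(1-D_1)>0 .$$
Assume $b_1>b_2$. This holds when $p_1$ is small and $p_2$ is near $1/2$. Let $N_1$ and $N_2$ be independent centered Gaussians with the positive variances
$$\operatorname{Var}N_1=\mathsf E\operatorname{Var}\Bigl(\log\frac{P(Y'|A)}{P(Y')}\Bigm|A\Bigr),\qquad A\sim\mathrm{Bern}(\varphi),$$
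$$\operatorname{Var}N_2=(1-\varphi)p_2(1-p_2)\log^2\frac{1-p_2}{p_2}+\varphi\alpha(1-\alpha)\log^2\frac{1-\alpha}{\alpha}.$$

**Proposition 2.** *For this channel, $C(D)=h_b(\varphi*p_1)-h_b(p_1)$, and (4) holds with*
$$F^+(L)=\max_{\kappa\in\mathbb R}\mathsf P\{N_1+N_2+\kappa(b_1-b_2)\ge L,\ N_2\ge\kappa b_2\}.$$
*Moreover, $L^+(1/2)<0$. Hence the second-order coefficient is not of the form $-\sigma Q^{-1}(\epsilon)$ for any constant $\sigma$.*

*Proof.* Let $x=\mathsf P\{A=1\}$. Under action $1$, the output is independent of $(S,T)$. The description rate is then $I(T;S|A=1)$, which is at least the average over $y$ of $I(T(y);S|A=1)$. The binary rate–distortion function gives
$$I_2\le f_2(x)=(1-x)C_2-x\bigl[h_b(\alpha)-h_b(\min(D/x,\alpha))\bigr],$$
$$I_1\le f_1(x)=f_2(x)+h_b(x*p_1)-h_b(p_1).$$
A uniform input under action $0$ and the usual binary test channel attain both bounds. The function $f_2$ is strictly decreasing, with $f_2(\varphi)=0$ and $f_2'(\varphi)=-b_2$. The function $f_1$ is concave, with $f_1'(\varphi)=b_1-b_2>0$. So $x=\varphi$ is the unique optimum.

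Equality forces the uniform input and the zero rule under action $0$. Under action $1$, it forces each $T(y)$ to be the optimal reproduction at distortion $D_1$ and to be sufficient for $S$. Then $\mathsf P\{S=1|T\}$ determines $T(y)$ for every $y$, so the rule is constant. Thus $D$ is regular, $G_d=0$, and $\lambda=\log((1-D_1)/D_1)$.

Direct computation gives $J'(k)=\kappa\,(b_1-b_2,-b_2)$, where $\kappa=k(1,0)$. It also shows that $G_S+G_Y$ has the law of $(N_1+N_2,N_2)$. This proves the formula for $F^+$.

At $L=0$, the event in that formula is a wedge properly contained in the half-plane $\{b_2N_1+b_1N_2\ge0\}$. Its probability is therefore below $1/2$. This probability is continuous in $\kappa$ and vanishes as $|\kappa|\to\infty$, so $F^+(0)<1/2$. Being positive and log-concave, $F^+$ is continuous. Hence $L^+(1/2)<0$. ∎

## V. Conclusions

For finite channels whose input affects the output, and for $D>D_{\min}$, we located $\log M^*$ to within $O(\sqrt{n\log n})$ of $nC(D)$. At regular distortion levels we bounded the $\sqrt n$ coefficient, and we determined it when $G_d=0$. The formula reflects that the actions are fixed in advance, while the channel inputs can respond to the states.

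We have not determined the coefficient when $G_d\ne0$ or when $D$ is not regular. We also do not know whether the factor $\sqrt{\log n}$ in Theorem 1 is ever necessary.

## References

[1] C. Choudhuri and U. Mitra, "Action dependent strictly causal state communication," arXiv:1202.0934, 2012.

[2] T. Weissman, "Capacity of channels with action-dependent states," *IEEE Trans. Inf. Theory*, 2010.

[3] A. Sutivong, M. Chiang, T. M. Cover, and Y.-H. Kim, "Channel capacity and state estimation for state-dependent Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[4] W. Zhang, S. Vedantam, and U. Mitra, "Joint transmission and state estimation: A constrained channel coding approach," *IEEE Trans. Inf. Theory*, 2011.

[5] C. Choudhuri, Y.-H. Kim, and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, 2013.

[6] S. I. Bross and A. Lapidoth, "The rate-and-state capacity with feedback," *IEEE Trans. Inf. Theory*, 2018.

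[7] X. Li, V. C. Andrei, A. Djuhera, U. J. Mönich, and H. Boche, "An analysis of capacity-distortion trade-offs in memoryless ISAC systems," arXiv:2402.17058, 2024.

[8] M. Ahmadipour, M. Wigger, and S. Shamai, "Strong converses for memoryless bi-static ISAC," arXiv:2303.06636, 2023.

[9] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[10] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv:2504.16380, 2025.

[11] X. Li and C. T. Li, "New second-order achievability bounds for coding with side information via type deviation convergence," arXiv:2510.20241, 2025.

[12] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998, 2026.

[13] D. Cao, "Second-order image characterization with distortion and secrecy," arXiv:2610.09472, 2026.

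[14] J. Scarlett and V. Y. F. Tan, "Second-order asymptotics for the discrete memoryless MAC with degraded message sets," *Proc. IEEE ISIT*, 2015.

[15] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[16] S. C. Draper, C. Chang, and A. Sahai, "Lossless coding for distributed streaming sources," *IEEE Trans. Inf. Theory*, 2014.

[17] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, vol. 157–158, 1988.

[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[19] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
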